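# A Birthday Law for Truncating Bayes-Optimal Multiple Comparisons with a Control

Claude

*Autonomous unpublished manuscript*

We consider how much is lost when the Bayes-optimal policy for multiple comparisons with a control, with 0–1 rewards and cost $c$ per sample, may take at most $N$ samples from an alternative. Xie and Frazier showed that nothing is lost under Bernoulli sampling once $N\ge D=1/(2\pi c^2)$. We determine how far this horizon can be shortened. Over all exponential families with a log-concave prior on the natural parameter, the worst-case loss is the birthday probability $\prod_{j\le N}(1-j/D)$ raised to the power $1+o(1)$, provided that $cN\to\infty$ and $\limsup N/D<1$. The lower bound comes from explicit models that depend on $c$ and $N$. Consequently, the shortest horizon that guarantees loss $\varepsilon$ throughout this class is asymptotic to $c^{-1}\sqrt{\log(1/\varepsilon)/\pi}$ as $\varepsilon\to0$ with $c^2\log(1/\varepsilon)\to0$. For a fixed conjugate Bernoulli or known-variance normal model, we show that the loss is $\sqrt c\,\exp\{-(\pi^3/2+o(1))c^2N^2\}$ when $c^{-1}\ll N\ll c^{-2}$.

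*Key words:* multiple comparisons with a control; optimal stopping; truncation; exponential families; lower bounds.

## 1. Introduction

We consider the computation of Bayes-optimal policies for multiple comparisons with a control (MCC), the task of deciding by simulation which of several systems meet a known standard. Xie and Frazier (2013) reduce the infinite-horizon version of this task to one optimal stopping problem per system. They solve each one by backward recursion, which must start from a finite horizon. Our subject is the choice of that horizon.

Xie and Frazier prove that a horizon of order $c^{-2}$ loses nothing for Bernoulli samples, or for normal samples with known variance. This horizon can be long. For a uniform prior and $c=0.001$, their Bernoulli bound is 159,153 samples, and their experiments substitute a horizon of 1000 without an error bound. Three questions follow.

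- How much can be lost by starting the recursion early?
- Is there a horizon that is safe for all the exponential families that their formulation allows?
- How short can a safe horizon be?

We answer these questions for log-concave priors on the natural parameter, a class that contains the standard conjugate priors. The answer has the form of the birthday problem. In a year of $D$ days, a repeated birthday is certain only among more than $D$ people, but it is likely among a few multiples of $\sqrt D$. Likewise, with $D=1/(2\pi c^2)$, about $D$ samples are needed in the worst case to guarantee no loss, while a few multiples of $\sqrt D$ guarantee a very small one.

Theorem 1 is a birthday bound, with $1/(4c^2)$ days, that holds for every $c$ and $N$. Theorem 2, our main result, shows that the asymptotically correct number of days is $D$. Its lower bound uses models in which the optimal policy keeps waiting for a rare decisive observation. Theorem 3 finds the exact exponent for the two models of Xie and Frazier, in the range $c^{-1}\ll N\ll c^{-2}$.

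Truncation of Bayes procedures has a long history. Sobel (1953), Ray (1965), and Mann and Bratcher (1979) give conditions under which a Bayes test has bounded sample size, or bounds on that size. Berk et al. (1981) prove exponential bounds on the tail of the stopping time. Bather (1962) studies the stopping boundary for the sign of a Brownian drift, and Lai (1988) uses such boundaries to approximate the Bayes risk. Ekström and Wang (2022) and Bayraktar and Wang (2026) study monotonicity in time for one-parameter families. The current work differs in giving matching upper and lower exponents for the loss from truncation, uniformly over families and dimensions. We know of no earlier result of this kind.

Several of our tools come from elsewhere. Proposition 1 combines the Brascamp–Lieb and Cramér–Rao inequalities. For log-concave base measures it is essentially the contraction estimate of Gu et al. (2026), and we do not claim it as new. Gopi et al. (2023) apply the localization lemma to densities of the form we use. The limiting boundary in Section 4 is Bather's, and the cosine test functions used there are standard in the theory of small deviations (see Mogul'skii 1974 for the basic estimates). The idea that rare signals keep a learner waiting longest appears in Hébert and Zhong (2022), where a designer chooses the signals. Here the effect must arise from independent, identically distributed samples.

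Section 2 formulates the problem. Section 3 gives the upper bounds (Section 3.1) and the construction that matches them (Section 3.2). Section 4 treats Bernoulli and normal sampling. Proofs follow the references.

## 2. Problem Formulation

With an infinite horizon and positive sampling costs, the MCC value is the sum of the single-alternative values (Xie and Frazier 2013, Theorem 1). The same argument applies when each alternative has a cap on its samples. Losses from truncation therefore add across alternatives, and we consider a single alternative.

Given $\eta$, the samples $y_1,y_2,\ldots$ are independent with density $\exp\{\eta\cdot S(y)-\psi(\eta)\}$ with respect to a fixed base measure. The parameter lies in an open convex set $\Xi\subseteq\mathbb R^p$, on which $\psi$ is finite and $\nabla^2\psi$ is positive definite. We wish to decide whether $\eta$ belongs to a Borel set $A$. In MCC, $A=\{\theta\ge d\}$, where $\theta$ is the sampling mean and $d$ is the control.

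We call the model *log-concave* if $\eta$ has a positive log-concave prior density on $\Xi$. The conjugate priors $\propto\exp\{n_0(\mu_0\cdot\eta-\psi(\eta))\}$ of Diaconis and Ylvisaker (1979) all qualify. They include the usual beta, Dirichlet, gamma and normal priors. Some restriction is needed, since a two-point prior leads to Wald's test, whose sample size is generally unbounded.

We say that a law on $\Xi$ has *weight* $n$ if its density is $e^{-n\psi}$ times a log-concave function. In a log-concave model, the posterior after $n$ samples has weight $n$.

Let $\mathbb E_n$ denote expectation given the first $n$ samples, and define
$$P_n=\mathbb E_n[\mathbf 1_A(\eta)],\qquad X_n=P_n-\tfrac12,\qquad v_n=\mathbb E_n(X_{n+1}-X_n)^2 .$$
The best classification at time $n$ is correct with probability $\frac12+|X_n|$. With a cost $c>0$ per sample, the value of the option to continue is
$$V_n=\operatorname*{ess\,sup}_{\tau\ge n}\ \mathbb E_n\big[|X_\tau|-|X_n|-c(\tau-n)\big],$$
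where $\tau$ ranges over integrable stopping times. The rule $\tau^*=\inf\{n:V_n=0\}$ is optimal (Chow et al. 1971). Since $0\le V_0\le\frac12-c\,\mathbb E\tau^*$, we have $\mathbb E\tau^*\le1/(2c)$.

For an integer $N\ge1$, let $\sigma$ be optimal among stopping times bounded by $N$. The *truncation loss* $\mathcal L(c,N)$ is the expected reward of $\tau^*$ minus that of $\sigma$. Every rule that takes at most $N$ samples loses at least this much. We have
$$\mathbb E V_\sigma\ \le\ \mathcal L(c,N)\ \le\ \mathbb E[V_N;\ \tau^*>N]. \tag{1}$$
The first inequality follows by continuing optimally after $\sigma$, and the second by comparing $\sigma$ with $\tau^*\wedge N$.

Let $\mathcal L^*(c,N)$ be the supremum of $\mathcal L(c,N)$ over log-concave models of all dimensions. Finally, define
$$\mathcal B(N,t)=\prod_{j=1}^N\Big(1-\frac jt\Big)^+,\qquad D=\frac1{2\pi c^2}.$$
For integer $t$, $\mathcal B(N,t)$ is the probability that $N+1$ people have different birthdays in a year of $t$ days.

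## 3. The Worst-Case Loss

### 3.1. Upper Bounds

We begin by limiting how far one sample can move the posterior.

**Proposition 1.** *Let $\eta$ have weight $n\ge0$ and let $y$ be one sample. For bounded $f$, put $g(\eta)=\mathbb E[f(y)\mid\eta]$. Then $\operatorname{Var}g\le\operatorname{Var}f/(n+1)$. In particular, $v_n\le1/(4(n+1))$ in every log-concave model.*

Thus $m$ further samples, taken after time $n$, gain at most a multiple of $\sqrt{m/n}$, while they cost $cm$. The expected remaining duration of an optimal policy is therefore $O(1/(c^2n))$. This bound shrinks like the waiting time in the birthday problem, and leads to the next result.

**Proposition 2.** *Let $(X_n)$ be any martingale with $|X_n|\le\frac12$ and $v_n\le1/(\kappa(n+1))$ for all $n\ge0$. Then its truncation loss is at most $\mathcal B(N,1/(\kappa c^2))$.*

Together, the two propositions give a guarantee that depends only on $c$ and $N$.

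**Theorem 1.** *In every log-concave model, for all $c>0$ and $N\ge1$,*
$$\mathcal L(c,N)\le\mathcal B\big(N,1/(4c^2)\big)\le e^{-2c^2N^2},\qquad\text{and}\qquad \tau^*\le1/(4c^2).$$

Xie and Frazier also truncate when they compute Gittins indices for an independent geometric horizon $T\ge1$. Before sampling costs are subtracted, the index is
$$\nu=\sup_{\tau\ge1}\frac{\mathbb E[|X_{\tau\wedge T}|-|X_0|]}{\mathbb E[\tau\wedge T]}.$$
Let $\nu^N$ be the same supremum over $1\le\tau\le N$.

**Corollary 1.** *In every log-concave model and for every discount factor, $0\le\nu-\nu^N\le\exp\{-2(N\nu^N)^2\}$.*

The constant 4 in Theorem 1 comes from the Cauchy–Schwarz inequality. To improve it, we show that the absolute deviation of $g$ nearly obeys the bound it would obey if $g$ were normal.

**Proposition 3.** *For each $\delta>0$ there is a constant $C_\delta$, independent of the family and its dimension, with the following property. If $\eta$ has weight $n\ge1$ and $|f|\le1$, then*
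$$\mathbb E|g-\mathbb Eg|\le(1+\delta)\sqrt{\frac{2\,\mathbb Ef^2}{\pi n}}+\frac{C_\delta}n. \tag{2}$$

This replaces 4 by $2\pi$ asymptotically. We next show that no further improvement is possible.

### 3.2. Models Attaining the Birthday Bound

Consider first a *signal* $Y\in\{-1,0,1\}$ with a known rate $\rho\in(0,1)$ and law
$$\mathbb P(Y=0\mid\eta)=\frac{1-\rho}{M_\rho(\eta)},\qquad \mathbb P(Y=\pm1\mid\eta)=\frac{\rho e^{\pm\eta}}{2M_\rho(\eta)},\qquad M_\rho(\eta)=1-\rho+\rho\cosh\eta .$$
Suppose we must decide the sign of $\eta$, and the first $n$ observations sum to zero. One more observation is then worth about $\sqrt{\rho/(2\pi n)}$, so it pays for itself when $\rho$ exceeds $n/D$. It equals zero, leaving the question undecided, with probability about $1-\rho$.

We would obtain the birthday product if $\rho$ could grow like $n/D$. A fixed sampling law does not allow this. We therefore use several signals with increasing rates, and let rare *alarms* reveal that the next signal is the one that matters.

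Fix a large integer $m$, and put
$$q=\lceil N/m\rceil,\qquad a=(cN)^{-2},\qquad D_m=D/(1+2/m)^2 .$$
A sample consists of the following independent coordinates, whose parameters are independent under the prior.

- For $i=0,\ldots,m$, a signal with rate $\rho_i=(i+2)q/D_m$ and parameter $\eta_i$. The prior density is proportional to $M_{\rho_i}^{-q}$.
- For $i=1,\ldots,m$, an alarm that is Bernoulli$(\xi_i)$. The prior is Beta$(a,q-a)$.

The joint prior is of Diaconis–Ylvisaker form. Let $J$ be the largest $i$ with $\xi_i>a/q$, or 0 if there is none, and take
$$A=\{\eta_J\ge0\}. \tag{3}$$
These models give the lower bound in our main theorem. Part (c) shows that the unusual form of (3) is inessential.

**Theorem 2.**

*(a) If $cN\to\infty$ and $\limsup N/D<1$, then*
$$\log\mathcal L^*(c,N)=(1+o(1))\log\mathcal B(N,D).$$

*(b) For each $\delta>0$ and all sufficiently small $c$, every log-concave model has $\tau^*\le(1+\delta)D$.*

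*(c) Part (a) remains true if the supremum is restricted to models with finitely many real sample values, a Diaconis–Ylvisaker prior, and $A=\{\theta\ge0\}$, where $\theta$ is the sampling mean.*

By parts (a) and (b), the Bernoulli horizon of Xie and Frazier is asymptotically the shortest one that is lossless for all log-concave models. When a small loss is allowed, the horizon is much shorter. If $N\to\infty$ and $N=o(D)$, then $\log\mathcal B(N,D)\sim-\pi c^2N^2$. Since $\mathcal L^*$ is nonincreasing in $N$, we obtain the following.

**Corollary 2.** *As $\varepsilon\to0$ with $c^2\log(1/\varepsilon)\to0$, the least $N$ with $\mathcal L^*(c,N)\le\varepsilon$ is*
$$(1+o(1))\,\frac1c\sqrt{\frac{\log(1/\varepsilon)}\pi}.$$

## 4. Specialization to Bernoulli and Normal Sampling

We now take $A=\{\theta\ge d\}$ in the two models that Xie and Frazier treat in detail. In the *Bernoulli model*, $d\in(0,1)$ and the prior is Beta$(a_0,b_0)$ with $a_0,b_0\ge1$. In the *normal model*, the sampling variance is known and $\theta$ has a proper normal prior.

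In the Bernoulli model, $v_n\le1/(2\pi(n+1))$ by Lemma EC.2. Proposition 2 therefore gives the birthday bound with $D$ days and no asymptotics.

**Corollary 3.** *In the Bernoulli model, $\mathcal L(c,N)\le\mathcal B(N,D)\le e^{-\pi c^2N^2}$ for all $c$ and $N$.*

For example, take $c=0.001$ and $N=3000$. The loss is below $5.3\times10^{-13}$ for Bernoulli sampling, and below $1.6\times10^{-8}$ in every log-concave model. This horizon is more than 50 times shorter than the bound of 159,153.

The models of Section 3.2 change with $c$ and $N$. In a fixed Bernoulli or normal model the posterior moves diffusively, and the exponent has the same order but a different constant.

**Theorem 3.** *Fix a Bernoulli or normal model, including its prior and threshold. If $cN\to\infty$ and $c^2N\to0$, then*
$$\mathcal L(c,N)=\sqrt c\,\exp\Big\{-\Big(\frac{\pi^3}2+o(1)\Big)c^2N^2\Big\}.$$
*Hence, as $\varepsilon\to0$ with $c^2\log(1/\varepsilon)\to0$, the least $N$ with $\mathcal L(c,N)\le\varepsilon\sqrt c$ is $(1+o(1))\,c^{-1}\sqrt{2\log(1/\varepsilon)/\pi^3}$.*

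The Bayes risk in these models has order $\sqrt c$ (Lai 1988), so here $\varepsilon$ measures relative accuracy. The constant $\pi^3/2$ is the same for both models and for all their priors and thresholds.

## 5. Conclusions

For log-concave models, we have determined how far the horizon $1/(2\pi c^2)$ can be improved. If no loss is allowed, it extends asymptotically to every exponential family, and its constant cannot be lowered over that class. If a loss $\varepsilon$ is allowed, in the range of Corollary 2, the horizon falls to $c^{-1}\sqrt{\log(1/\varepsilon)/\pi}$ and no further.

Theorems 2 and 3 identify exponents and leave lower-order factors undetermined. For computation at a given cost, Theorem 1 and Corollaries 1 and 3 provide explicit guarantees.

# Mathematical Proofs

## EC.1. Proof of Proposition 1

The Brascamp–Lieb inequality concerns a density $e^{-W}$ on an open convex set, with $W\in C^2$ and $\nabla^2W$ positive definite. It states that $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2W)^{-1}\nabla g]$ (Brascamp and Lieb 1976, Bobkov and Ledoux 2000).

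In our case $W-n\psi$ is convex. Mollifying this convex function on relatively compact convex subsets of $\Xi$, and passing to the limit, gives
$$n\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2\psi)^{-1}\nabla g].$$
We have $\nabla g=\operatorname{Cov}(f,S\mid\eta)$ and $\nabla^2\psi=\operatorname{Cov}(S\mid\eta)$. By Cauchy–Schwarz, the integrand is at most $\operatorname{Var}(f\mid\eta)$. Hence $n\operatorname{Var}g\le\operatorname{Var}f-\operatorname{Var}g$, which is the first claim.

For $f(y)=\mathbb P(\eta\in A\mid y)$, it follows that
$$\operatorname{Var}f=\operatorname{Cov}(\mathbf 1_A,g)\le\tfrac12\sqrt{\operatorname{Var}f/(n+1)},$$
which gives the second. ∎

## EC.2. Proofs of Proposition 2, Theorem 1 and Corollary 1

*Proof of Proposition 2.* Put $\lambda_n=\kappa c^2n$ and $\mathcal B_n=\prod_{j\le n}(1-\lambda_j)^+$. On $\{\tau^*>n\}$, let $m=\mathbb E_n(\tau^*-n)\ge1$. Orthogonality of martingale increments gives
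$$0<V_n\le\mathbb E_n|X_{\tau^*}-X_n|-cm\le\sqrt{\frac m{\kappa(n+1)}}-cm .$$
On this event, therefore,
$$1\le m\le1/\lambda_{n+1},\qquad V_n\le c/(4\lambda_{n+1}). \tag{EC.1}$$
Let $G_n=\mathbb E(\tau^*-n)^+$. By (EC.1),
$$G_n-G_{n+1}=\mathbb P(\tau^*>n)\ge\lambda_{n+1}G_n. \tag{EC.2}$$
Since $G_0\le1/(2c)$, we obtain $G_n\le\mathcal B_n/(2c)$.

If $\lambda_N\ge1$, then $G_N=0$ and the loss is zero. Otherwise put $\ell=\lfloor1/\lambda_N\rfloor\ge1/(2\lambda_N)$. If $\ell\ge N+1$, then $\mathcal B_N\ge1-\lambda_N(N+1)/2\ge\frac12\ge\mathcal L$. If $\ell\le N$, then
$$\ell\,\mathbb P(\tau^*>N)\le G_{N+1-\ell}\le\frac{\mathcal B_N}{2c}(1-\lambda_N)^{-(\ell-1)}\le\frac{e\,\mathcal B_N}{2c}.$$
Combining this with (1) and (EC.1) gives $\mathcal L\le(e/4)\mathcal B_N\le\mathcal B_N$. ∎

*Proof of Theorem 1.* By Proposition 1 we may take $\kappa=4$. The bound on $\tau^*$ follows from (EC.1). ∎

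*Proof of Corollary 1.* Since $0\le\nu^N\le\nu\le\frac12$, we may assume $\nu^N>0$. Adjoin the events $\{T\le n\}$ to the filtration. Apply Proposition 2 to the martingale $X_{n\wedge T}$, with $\kappa=4$ and $c=\nu^N$. The truncated value is zero by the definition of $\nu^N$. The untruncated value is at least $\nu-\nu^N$, because $\mathbb E[\tau\wedge T]\ge1$ whenever $\tau\ge1$. ∎

## EC.3. Proof of Proposition 3

### EC.3.1. Preparatory Material

We use two published results.

*Moment inequality* (Brascamp and Lieb 1976, Theorem 5.1). If a density on $\mathbb R$ is a log-concave function times $e^{-t\eta^2/2}$, with $t>0$, then $\mathbb E|\eta-\mathbb E\eta|\le\sqrt{2/(\pi t)}$.

*Localization lemma* (Lovász and Simonovits; see Kannan et al. 1995, Lemma 2.1). Let $F_1,F_2$ be lower semicontinuous integrable functions on $\mathbb R^p$ with positive integrals. Then there are points $\eta',\eta''$ and an affine function $l:[0,1]\to[0,\infty)$ such that
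$$\int_0^1l(t)^{p-1}F_i\big((1-t)\eta'+t\eta''\big)\,dt>0,\qquad i=1,2.$$

**Lemma EC.1.** *Proposition 3 holds when $p=1$.*

*Proof.* Fix $\epsilon\in(0,\frac14)$. Constants in $O_\epsilon(\cdot)$ depend only on $\epsilon$. By enlarging $C_\delta$, we may assume $n\ge2\epsilon^{-3}$.

Let $\eta$ have density $\phi$ and distribution function $F$. Let $I$ be the interval between its $\epsilon$ and $1-\epsilon$ quantiles. After an affine change of parameter, the median is 0 and $I$ has length 1.

The function $\phi\circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative is $(\log\phi)'\circ F^{-1}$. On $I$ this gives $\phi\ge\epsilon\sup\phi$ and $|(\log\phi)'|\le\epsilon^{-1}\sup\phi$, with one-sided derivatives where necessary. The first bound implies $\sup\phi\le1/\epsilon$. Thus $[-\epsilon/4,\epsilon/4]\subseteq I\subseteq[-1,1]$.

Let $\mu$ be the sampling law at $\eta=0$. Use it as the base measure and center $S$, so that $\psi(0)=\psi'(0)=0$. Since $-\log\phi-n\psi$ is convex,
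$$|\psi'|\le\frac2{\epsilon^2n},\qquad0\le\psi\le\frac2{\epsilon^2n}\le\epsilon\qquad\text{on }I. \tag{EC.3}$$

The function $e^z-1-z$ is nonnegative, and for $\eta\in I$,
$$\int(e^{\eta S}-1-\eta S)\,d\mu=e^{\psi(\eta)}-1=O_\epsilon(1/n).$$
Adding this identity at $\eta=\pm\epsilon/4$ shows that $\int S^2d\mu=O_\epsilon(1/n)$. Hence $\int_{|S|>\epsilon}|S|\,d\mu=O_\epsilon(1/n)$. Since $|f|\le1$ and $e^\psi g=\int fe^{\eta S}d\mu$, we conclude that
$$g(\eta)=g(0)+\beta\eta+O_\epsilon(1/n)\ \text{ on }I,\qquad\text{where }\beta=\int_{|S|\le\epsilon}fS\,d\mu .$$

Put $s=\int_{|S|\le\epsilon}f^2d\mu\le1$ and $v=\int_{|S|\le\epsilon}S^2d\mu$, so that $\beta^2\le sv$. When $\eta\in I$ and $|S|\le\epsilon$, the sampling density is at least $e^{-2\epsilon}$. Therefore
$$s\le\frac{e^{2\epsilon}}{1-2\epsilon}\,\mathbb Ef^2,\qquad\psi''\ge e^{-2\epsilon}v-(\psi')^2\ \text{ on }I .$$
By (EC.3), either $v=O_\epsilon(n^{-2})$, or $\psi''\ge(1-\epsilon)e^{-2\epsilon}v>0$ throughout $I$. In the first case $\beta=O_\epsilon(1/n)$. In the second we apply the moment inequality to the law of $\eta$ given $I$. In both cases, writing $g_I=\mathbb E[g\mid I]$,
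$$\mathbb E\big[|g-g_I|\ \big|\ I\big]\le(1+O(\epsilon))\sqrt{2\,\mathbb Ef^2/(\pi n)}+O_\epsilon(1/n).$$

It remains to remove the conditioning. By Proposition 1 and Cauchy–Schwarz,
$$t:=\mathbb E[|g-\mathbb Eg|;\ I^c]\le\sqrt{2\epsilon\,\mathbb Ef^2/n}.$$
Also $\mathbb P(I)\,|g_I-\mathbb Eg|\le t$. Thus $\mathbb E|g-\mathbb Eg|\le\mathbb E[|g-g_I|\mid I]+2t$. Choosing $\epsilon$ small in terms of $\delta$ proves (2). ∎

### EC.3.2. Main Proof

Write the right side of (2) as $K\sqrt s+K'$, where $s=\mathbb Ef^2$ and the constants are those of Lemma EC.1. Put $g_2(\eta)=\mathbb E[f^2\mid\eta]$.

Suppose (2) fails in dimension $p$. Then $s>0$. Since $\mathbb E|g-\mathbb Eg|=2\mathbb E(\mathbb Eg-g)^+$, there is a $\gamma<\mathbb Eg$ for which both bounded continuous functions
$$g-\gamma,\qquad 2(\gamma-g)^+-\frac K2\Big(\sqrt s+\frac{g_2}{\sqrt s}\Big)-K'$$
have positive expectation.

Multiply them by the density of $\eta$ and by the log-concave cutoff $\min\{1,(j\operatorname{dist}(\eta,\Xi_j^c)-1)^+\}$, where $\Xi_j=\Xi\cap\{|\eta|<j\}$. The products are continuous and compactly supported. For large $j$ their integrals are positive.

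The localization lemma now gives a probability law on a segment under which both displayed functions have positive expectation. Write $\tilde{\mathbb E}$ for this expectation. By the arithmetic–geometric mean inequality,
$$\tilde{\mathbb E}|g-\tilde{\mathbb E}g|\ge2\tilde{\mathbb E}(\gamma-g)^+>K\sqrt{\tilde{\mathbb E}g_2}+K' .$$
In particular, the segment is not a point. Along it the samples form a one-parameter exponential family, and the new law has weight $n$. This contradicts Lemma EC.1. ∎

## EC.4. Proof of Theorem 2

Put $u=cN$. In part (a), $u\to\infty$ and eventually $N\le sD$ for a fixed $s<1$, so $c\to0$. In this range $-\log\mathcal B(N,D)$ has order $u^2$. Changing $N$ and $D$ by a small fraction $\delta$ changes it by a factor $1+O(\delta)$. Deleting the first $o(N)$ factors of the product changes it by a factor $1+o(1)$.

### EC.4.1. The Upper Bound and Part (b)

Fix a small $\delta>0$. Work on $\{\tau^*>n\}$, and recall from Theorem 1 that $\tau^*$ is bounded. Let $m=\mathbb E_n(\tau^*-n)$. For $j\ge n$, define
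$$F_j=\mathbb E_j\operatorname{sgn}(X_{\tau^*}-X_n),\qquad\Delta_j=F_{j+1}-F_j .$$
Given the first $j$ samples, $\Delta_j/2$ is a mean-zero function of $y_{j+1}$ bounded by 1. Proposition 3 gives
$$\mathbb E_j[(X_{j+1}-X_j)\Delta_j]=\mathbb E_j[\mathbf 1_A\Delta_j]\le(1+\delta)\sqrt{\frac{\mathbb E_j\Delta_j^2}{2\pi n}}+\frac{C_\delta}n .$$
Sum over $n\le j<\tau^*$ and use Cauchy–Schwarz, noting that $\mathbb E_n\sum_j\Delta_j^2\le1$. This yields
$$cm\le\mathbb E_n|X_{\tau^*}-X_n|\le(1+\delta)\sqrt{\frac m{2\pi n}}+\frac{C_\delta m}n .$$

Let $n_1=\lceil\max\{C_\delta/(\delta c),1/\delta\}\rceil$ and $D'=(1+\delta)^3(1-\delta)^{-2}D$. For $n\ge n_1$, the last display gives $1\le m\le D'/(n+1)$. Hence $\tau^*\le\max\{n_1,D'\}$. Since $\delta$ is arbitrary, this proves (b).

The recursion (EC.2) now holds for $n\ge n_1$ with $\lambda_{n+1}=(n+1)/D'$. With $\ell=\lceil1/c\rceil$, we obtain
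$$\mathcal L(c,N)\le\mathbb P(\tau^*>N)\le\frac{G_{N-\ell}}\ell\le\prod_{j=n_1+1}^{N-\ell}\Big(1-\frac j{D'}\Big).$$
This bound does not depend on the model, and $n_1$ and $\ell$ are $o(N)$. Letting $\delta\to0$ proves the upper bound in (a).

### EC.4.2. The Lower Bound

We use the model of Section 3.2. Fix its integer $m$ so large that eventually $(m+4)q/D_m\le(1+s)/2$. Implied constants may depend on $m$ and $s$. Put $N'=(m+1)q\ge N+q$.

**Step 1: One signal.** Let $Z(r)=\int_{\mathbb R}M_\rho^{-r}\,d\eta$. Since $\log M_\rho$ is convex and vanishes at 0, a change of scale gives
$$Z(r')\ge(r/r')\,Z(r)\qquad\text{for }r'\ge r. \tag{EC.4}$$
Suppose the first $n$ values of the signal sum to zero. Its posterior density is then $M_\rho^{-r}/Z(r)$, with $r=q+n$. By (EC.4), its next value $Y$ satisfies
$$\mathbb P_n(Y\ne0)=1-(1-\rho)\frac{Z(r+1)}{Z(r)}\le\rho+\frac1q. \tag{EC.5}$$
By symmetry,
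$$\mathbb E_n[\operatorname{sgn}\eta;\,Y=1]=\mathbb E_n[-\operatorname{sgn}\eta;\,Y=-1]=\frac1{Z(r)}\int_0^\infty M_\rho'M_\rho^{-r-1}\,d\eta=\frac1{rZ(r)}.$$
Comparing power series shows that $M_\rho(\eta)\ge\cosh(\sqrt\rho\,\eta)$. Hence $Z(r)\le\sqrt{\pi/\rho}\;\Gamma(\frac r2)/\Gamma(\frac{r+1}2)$. Since $\Gamma(x+t)\le x^t\Gamma(x)$ for $0\le t\le1$,
$$\frac1{rZ(r)}\ge\sqrt{\frac\rho{2\pi(r+1)}}. \tag{EC.6}$$

**Step 2: An event on which sampling stays profitable.** For $i=1,\ldots,m$, choose integers $t_i\in((i-1)q,iq]$. Put $t_0=0$ and $t_{m+1}=N'$. Consider the event on which the following hold.

- Among the first $N'$ samples, each alarm $i$ equals 1 at time $t_i$ and at no other time.
- For each signal $i$, the first $t_i$ values sum to zero, and the values at times $t_i+1,\ldots,t_{i+1}$ are all zero.

Let $\mathcal E$ be the disjoint union of these events over the $q^m$ choices of $(t_1,\ldots,t_m)$. Write $R_n=\mathbb E_n|X_{n+1}|-|X_n|-c$ for the expected net reward of the next sample. We claim that, for large $u$,
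$$R_n\ge c/m\qquad\text{on }\mathcal E,\ \text{ for all }n<N'. \tag{EC.7}$$

Let $t_i\le n<t_{i+1}$. An alarm that has not rung has a Beta$(a,b)$ posterior with $b\ge q/2\ge2$. Its density is at most $2ab^a\xi^{a-1}e^{-b\xi/2}$, so its mass above $a/q$ is $O(a\log(1/a))$.

An alarm that has rung once has a Beta$(1+a,b)$ posterior with $1\le b\le(m+2)q$. This law stochastically dominates Beta$(1,b)$, so its mass below $a/q$ is at most $(m+2)a$. Therefore
$$\mathbb P_n(J\ne i)=O(u^{-2}\log u).$$

Let $Y$ be the next value of signal $i$, which is independent of $J$ under the posterior. If $X_n\ge0$, then
$$R_n+c=2\,\mathbb E_nX_{n+1}^-\ge\mathbb E_n[1-2\cdot\mathbf 1_A;\ Y=-1]\ge\frac1{rZ(r)}-\mathbb P_n(J\ne i)\,\mathbb P_n(Y\ne0).$$
If $X_n<0$, the event $\{Y=1\}$ gives the same bound.

Since $r+1\le(i+2)q$, (EC.6) shows that the first term on the right is at least $(1+2/m)c$. By (EC.5), $\mathbb P_n(Y\ne0)=O(cu)$, so the subtracted term is $o(c)$. This proves (EC.7).

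**Step 3: The probability of the event.** Fix $(t_1,\ldots,t_m)$. By exchangeability, each alarm follows its prescribed path with probability
$$\frac aq\prod_{j=0}^{N'-2}\frac{q-a+j}{q+1+j}\ \ge\ \frac aq\prod_{j=0}^{N'-2}\frac{q-1+j}{q+1+j}\ \ge\ \frac a{2q(m+2)^2}.$$
Signal $i$ meets its conditions with probability
$$\mathbb P(W_{t_i}=0)\,(1-\rho_i)^{t_{i+1}-t_i}\,\frac{Z(q+t_{i+1})}{Z(q)},$$
where $W$ is the symmetric random walk whose steps have the law of signal $i$ at $\eta_i=0$. By (EC.4), the last ratio is at least $1/(m+2)$.

For even $t$, the Chebyshev and Cauchy–Schwarz inequalities give
$$\mathbb P(W_t=0)=\sum_z\mathbb P(W_{t/2}=z)^2\ge\frac9{16(1+4\sqrt{t\rho_i})}.$$
For odd $t$ we lose at most a factor $1-\rho_i\ge(1-s)/2$. Since $t_i\rho_i=O(u^2)$, the probability $\mathbb P(W_{t_i}=0)$ is at least a constant times $1/u$.

Finally, $\rho_i\le(j+3q)/D_m$ whenever $t_i<j\le t_{i+1}$. Multiplying over the coordinates and summing over the $q^m$ choices, we find
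$$\mathbb P(\mathcal E)\ge u^{-O(1)}\,\mathcal B\big((m+4)q,\,D_m\big).$$

**Step 4: The loss.** Extend $\sigma$ by continuing to sample while $R_n>0$ and $n<N'$. Every added step has a positive conditional expected reward. On $\mathcal E$ at least $q$ steps are added, and each satisfies (EC.7). Hence
$$\mathcal L(c,N)\ge\frac{cq}m\,\mathbb P(\mathcal E)\ge u^{-O(1)}\,\mathcal B\big((m+4)q,\,D_m\big).$$
Since $\log u=o(u^2)$, letting $u\to\infty$ and then $m\to\infty$ proves the lower bound in (a).

### EC.4.3. Part (c)

Fix $c$, $N$ and one of the models above. It suffices to approximate its loss arbitrarily well by models of the restricted kind.

Let $U$ be the interior of the convex hull of the finitely many values of $S$. The functions $e^{\eta\cdot z}$, $z\in U$, span a dense subspace of the continuous functions on any compact set. Indeed, differentiating in $z$ produces every polynomial times a fixed exponential.

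Given $\epsilon>0$, we can therefore choose a nonzero finite sum $Q(\eta)=\sum_jk_je^{\eta\cdot z_j}$, with $z_j\in U$, such that $\{Q\ge0\}$ and $A$ differ by prior probability at most $\epsilon$. We may take the $k_j$ distinct and nonzero.

For small $t>0$, enlarge the sample space by one outcome for each $j$. This outcome has sufficient statistic $z_j$, base mass $t$ and real value $k_j/t$. Give the original outcomes the real values $t,2t,3t,\ldots$. Keep the hyperparameters of the conjugate prior.

Since $z_j\in U$, the function $e^{\eta\cdot z_j-\psi(\eta)}$ is bounded. The new log-normalizer thus satisfies $\psi_t=\psi+O(t)$ uniformly in $\eta$. It follows that the prior and the sampling laws converge in total variation as $t\to0$. The new sampling mean satisfies $e^{\psi_t}\theta_t\to Q$ pointwise, and $Q\ne0$ almost everywhere. So $\{\theta_t\ge0\}$ differs from $A$ by prior probability at most $\epsilon+o(1)$.

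By Theorem 1, the truncated and untruncated optimal rewards in all these models are suprema over procedures that use at most $1/(4c^2)$ samples. The rewards of these procedures are uniformly bounded. Both suprema, and hence their difference, converge as $t\to0$ and then $\epsilon\to0$. ∎

## EC.5. Proof of Theorem 3

### EC.5.1. Preparatory Material

In the normal model, scale the samples to have variance 1 and let $n_0$ be the prior precision. In the Bernoulli model, let $n_0=a_0+b_0$. Write $p_n$ for the posterior density of $\theta$, and $\mathbb P^d$ for the law of the samples when $\theta=d$. Put
$$e_n=\tfrac12-|X_n|,\qquad z_n=n^{-1/2}\sum_{j\le n}(y_j-d).$$
Positive constants $C$ and $\kappa$ may depend on the model and change from line to line.

**Lemma EC.2.** *In both models:*

*(i) $v_n\le1/(2\pi(n_0+n))$. As $n\to\infty$ and $X_n\to0$, we have $2\pi nv_n\to1$ and $\mathbb E_n|X_{n+1}-X_n|^3=O(n^{-3/2})$.*

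*(ii) $p_n\le C\sqrt{n+1}$ on a fixed neighborhood of $d$, and $e_n\ge\kappa\exp(-Cz_n^2)$ for $n\ge1$.*

*(iii) $\mathbb E_ne_{n+M}\le C\sqrt{(n+1)/M}$ for $M\ge1$.*

*(iv) Under $\mathbb P^d$, $P_n$ converges in law to the uniform distribution on $[0,1]$.*

*Proof.* Put $r=n_0+n$. In the normal model, $P_n=\Phi(\zeta_n)$ with $|\zeta_n|\le|z_n|+C$. Given the first $n$ samples, $\zeta_{n+1}$ is normal with mean $\sqrt{1+1/r}\,\zeta_n$ and variance $1/r$. Since $\Phi'$ is maximized at 0, where it equals $1/\sqrt{2\pi}$, (i) follows. Part (ii) follows from the form of the normal density.

In the Bernoulli model, let the posterior be Beta$(a,b)$ and put $\mu=a/r$. Stirling's formula gives
$$p_n(\theta)=\frac1{\theta(1-\theta)}\sqrt{\frac{r\mu(1-\mu)}{2\pi}}\ e^{-\lambda-r\,\mathrm{KL}(\mu,\theta)},\qquad0<\lambda<\frac1{12a}+\frac1{12b},$$
where KL is the Bernoulli relative entropy. The increment of $P_n$ is $t/a$ with probability $\mu$ and $-t/b$ otherwise, where $t=d(1-d)p_n(d)$. Xie and Frazier use the same identities to prove their Proposition 5. Thus
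$$v_n=\frac{t^2}{ab}=\frac{e^{-2\lambda-2r\,\mathrm{KL}(\mu,d)}}{2\pi r}.$$
If $n\to\infty$ and $X_n\to0$, Chebyshev's inequality gives $\mu-d=O(r^{-1/2})$. Asymptotic normality of the beta law then gives $\sqrt r(\mu-d)\to0$. This proves (i).

The formula for $p_n$ gives the first bound in (ii). For the second, note that $\sqrt r|\mu-d|\le|z_n|+C$. For $|\theta-d|\le\kappa/\sqrt r$, we therefore have
$$r\,\mathrm{KL}(\mu,\theta)\le\frac{r(\mu-\theta)^2}{\theta(1-\theta)}\le C(1+z_n^2).$$
Also $\mu(1-\mu)\ge\kappa/(1+z_n^2)$. This is clear when $|\mu-d|\le\frac12\min\{d,1-d\}$. Otherwise $r\le C(1+z_n^2)$ and $\mu(1-\mu)\ge1/(2r)$. Integrating $p_n$ on each side of $d$ completes (ii).

For (iii), classify by comparing the mean of the next $M$ samples with $d$. Given $\theta$, this errs with probability at most $e^{-M(\theta-d)^2/2}$. Integrate using (ii). Part (iv) follows from asymptotic normality of the posterior and the central limit theorem. ∎

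In the next lemma, $o(1)$ denotes a quantity that tends to zero, uniformly in the other variables, as $\omega\to0$ and $n\omega^2\to\infty$. Define
$$w_n=\frac1{4\pi cn}.$$

**Lemma EC.3.** *(i) If $n\ge1$ and $|X_n|\ge w_n$, then $V_n=0$.*

*(ii) If $\omega\le w_n$ and $|X_n|=x\omega$ with $x<1$, then $V_n\ge\omega\,[\frac12(1-x)^2-o(1)]$.*

*(iii) Fix $\varphi\in C^3(\mathbb R)$ with compactly supported derivative. If $|X_n|\le\omega$ and $1\le\omega/\omega'\le1+1/n$, then*
$$\mathbb E_n\varphi(X_{n+1}/\omega')=\varphi(X_n/\omega)+\frac{\frac12\varphi''(X_n/\omega)+o(1)}{2\pi n\omega^2}.$$

*Proof.* (i) Let $H(x)=(x^2+w_n^2)/(2w_n)$ for $|x|\le w_n$, and $H(x)=|x|$ otherwise. Then $H\ge|\cdot|$, and $H'$ is Lipschitz with constant $1/w_n$. For $j\ge n$,
$$\mathbb E_jH(X_{j+1})-H(X_j)\le v_j/(2w_n)\le c .$$
Optional stopping gives $V_n\le H(X_n)-|X_n|=0$.

(ii) Let $K$ be the number of further samples until $|X|\ge\omega$, capped at $\lceil\omega n\rceil$. By Lemma EC.2(i),
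$$\mathbb E_nK=(1+o(1))\,2\pi n\,\big(\mathbb E_nX_{n+K}^2-X_n^2\big).$$
Let $\gamma$ be the conditional $L^3$ norm of the overshoot $(|X_{n+K}|-\omega)^+$. The overshoot is at most the size of the last increment, so
$$\gamma^3\le Cn^{-3/2}\,\mathbb E_nK\le Cn^{-1/2}(\omega+\gamma)^2 .$$
Hence $\gamma=o(\omega)$, and $\mathbb E_nK\le2\pi n\omega^2(1-x^2+o(1))$. By Markov's inequality, the cap is reached with probability $O(\omega)$. Since $2\pi nc\le1/(2\omega)$,
$$V_n\ge\omega\big[1-x-\tfrac12(1-x^2)-o(1)\big],$$
which is the claim.

(iii) Replacing $\omega'$ by $\omega$ changes the left side by $O(1/n)$, which is $o(1)/(n\omega^2)$. Now apply Taylor's theorem and Lemma EC.2(i). ∎

### EC.5.2. Main Proof

Fix $\delta\in(0,\frac12)$. Note that $1/(2\pi nw_n^2)=8\pi c^2n$.

**Upper bound.** Put $k=(1-\delta)\pi/2$. Choose $\varphi\ge0$ as in Lemma EC.3(iii), with $\varphi(x)=\cos kx$ on $[-1,1]$. Let $n_1=\lceil\delta N\rceil$. Uniformly over $n_1\le n\le N$, we have $w_n\to0$ and $nw_n^2\to\infty$. Since $\varphi\ge\cos k>0$ on $[-1,1]$, eventually
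$$\mathbb E_n\varphi(X_{n+1}/w_{n+1})\le\big(1-(1-\delta)^3\pi^3c^2n\big)\,\varphi(X_n/w_n)\qquad\text{on }\{|X_n|<w_n\}.$$
By Lemma EC.3(i), the event $\{\tau^*>N\}$ requires $|X_n|<w_n$ for all $n_1\le n\le N$. Iterating gives
$$\mathcal L(c,N)\le\mathbb P(\tau^*>N)\le\frac{\mathbb P(|X_{n_1}|\le\frac14)}{\cos k}\exp\Big\{-(1-\delta)^3\pi^3c^2\sum_{n=n_1}^{N-1}n\Big\}.$$
By Lemma EC.2(iii), $\mathbb P(|X_{n_1}|\le\frac14)\le4\mathbb Ee_{n_1}\le C/\sqrt{n_1}=o(\sqrt c)$. Letting $\delta\to0$ gives the upper bound.

**Lower bound.** Choose a small constant $\bar w>0$ depending on $\delta$, and then a small constant $\epsilon>0$ depending on $\bar w$. Now let $n_1=\lfloor\epsilon/c\rfloor$. We first show that, for a constant $\kappa'>0$,
$$\mathbb P(\sigma>n_1,\ |X_{n_1}|\le\bar w/4)\ge\kappa'\sqrt c. \tag{EC.8}$$

Suppose $\sigma=n\le n_1$. Taking $M=\lceil c^{-2/3}(n+1)^{1/3}\rceil$ more samples is feasible, because $cN\to\infty$. By optimality it cannot be an improvement. So Lemma EC.2(iii) gives
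$$e_n\le cM+\mathbb E_ne_{n+M}\le C(c(n+1))^{1/3}.$$
For small $c$ this excludes $n=0$. For $n\ge1$, Lemma EC.2(ii) shows that it forces $z_n^2\ge\kappa\log(1/(cn))-C$.

Apply the sub-Gaussian maximal inequality on each block $(2^{-i-1}n_1,2^{-i}n_1]$, $i\ge0$. This gives
$$\mathbb P^d(\sigma\le n_1)\le C\sum_{i\ge0}(\epsilon2^{-i})^\kappa\le\bar w/4$$
when $\epsilon$ is small. By Lemma EC.2(iv), $\mathbb P^d(|X_{n_1}|\le\bar w/4)\to\bar w/2$. On the first $n_1$ samples, Bayes' formula and Lemma EC.2(ii) give $d\mathbb P/d\mathbb P^d=p_0(d)/p_{n_1}(d)\ge\kappa\sqrt c$. These three facts prove (EC.8).

Next, put $\omega_n=(1-\delta)\min\{\bar w,w_n\}$ and $h_n=1/(2\pi n\omega_n^2)$. Then $h_n\to0$ uniformly on $[n_1,N]$. Let $\mathcal E$ be the event in (EC.8), intersected with $\{|X_n|<\omega_n\text{ for }n_1\le n\le N\}$. For small $\bar w$, Lemma EC.3(ii) with $\omega=\min\{\bar w,w_n\}$ shows that eventually $V_\sigma\ge\delta^2w_N/4$ on $\mathcal E$. By (1),
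$$\mathcal L(c,N)\ge\frac{\delta^2}{16\pi cN}\,\mathbb P(\mathcal E). \tag{EC.9}$$

To estimate $\mathbb P(\mathcal E)$, put $k=(1+\delta)\pi/2$. Choose $\varphi$ as in Lemma EC.3(iii), with $\varphi(x)=\cos kx-\cos k$ on $[-1,1]$ and $\varphi\le0$ elsewhere. On $[-1,1]$,
$$\tfrac12\varphi''=-\tfrac12k^2\varphi+\tfrac12k^2|\cos k| .$$
For small $\bar w$, the last term eventually absorbs the error in Lemma EC.3(iii). On $\{|X_n|<\omega_n\}$ we thus have
$$\mathbb E_n\big[\varphi(X_{n+1}/\omega_{n+1});\ |X_{n+1}|<\omega_{n+1}\big]\ge\big(1-\tfrac12k^2h_n\big)\,\varphi(X_n/\omega_n).$$

For small $\epsilon$, the event in (EC.8) has $|X_{n_1}|/\omega_{n_1}\le\frac12$, so the initial value of $\varphi$ is bounded away from zero. Since $\varphi\le2$, iteration gives
$$\mathbb P(\mathcal E)\ge\kappa''\sqrt c\,\prod_{n=n_1}^{N-1}\big(1-\tfrac12k^2h_n\big)$$
for a constant $\kappa''>0$. Finally,
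$$\sum_{n=n_1}^{N-1}h_n\le\frac1{(1-\delta)^2}\sum_{n=n_1}^{N-1}\Big(8\pi c^2n+\frac1{2\pi n\bar w^2}\Big)\le\frac{4\pi c^2N^2}{(1-\delta)^2}+O(\log(cN)).$$
Substituting in (EC.9), we obtain
$$\mathcal L(c,N)\ge\sqrt c\,\exp\Big\{-\Big(\frac{(1+\delta)^2}{(1-\delta)^2}\cdot\frac{\pi^3}2+o(1)\Big)c^2N^2\Big\}.$$
Letting $\delta\to0$ gives the lower bound. The statement about the least horizon follows because $\mathcal L$ is nonincreasing in $N$. ∎
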